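# The exact price of validity in large-scale probabilistic prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive Venn–Abers predictor outputs two probabilities. One of them is perfectly calibrated, but the two are never equal. This paper constructs a randomized predictor, equally valid and equally fast, whose two probabilities coincide except with probability at most $0.6535/\sqrt{kv}+O(1/(kvr))$. Here $k$ is the size of the calibration set, $v$ is the variance of the label, and $r$ is the permitted excess Brier loss. We identify the leading constant exactly and show that it cannot be reduced, and that the order $1/(kr)$ cannot be improved either. For informative scores the first term disappears.

## 1 Introduction

Inductive Venn–Abers predictors (IVAPs) were introduced by Vovk, Petej, and Fedorova [1], building on [2]. Using $k$ calibration observations, an IVAP converts the score of a test object into a pair $(P_0,P_1)$. The main result of [1], Proposition 1, says that for i.i.d. data a suitably selected member of the pair is perfectly calibrated. Proposition 2 of [1] adds that the prediction rule can be found in time $O(k\log k)$.

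The selection, however, is made by the unknown test label, and $P_0<P_1$ always. The user therefore never knows which number the guarantee covers. Some imprecision is unavoidable [3, 4], and this paper determines how often it must occur. We define *randomized Venn–Abers predictors* (RVAPs), which have an integer parameter $B\le k^{1/3}$ and the following properties.

- **Validity** is exact and has the same form as for IVAPs.
- **Computational efficiency** is preserved: the rule is found in expected time $O(k\log k)$.
- **Predictive efficiency** is guaranteed: the Brier loss exceeds that of the best increasing calibrator by $O(B^{-2})$.
- **Precision** is the new property: $P_0=P_1$ except with probability at most $0.6535/\sqrt{kv}+O(B^2/(kv))$, and except with probability $O(B^2/k)$ if the scores are informative.

For example, let $B\to\infty$ with $B=o(k^{1/4})$. The excess loss then vanishes, while the probability of an imprecise prediction is asymptotically no greater, even in the constant, than what is unavoidable when predicting tosses of a biased coin.

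Section 2 defines RVAPs and states their properties. Sections 3 and 4 prove the bounds on loss and imprecision, and Section 5 proves matching lower bounds. Earlier work is discussed in Section 6.

## 2 Randomized Venn–Abers predictors (RVAPs)

We condition on the proper training set, on which the scoring algorithm has been trained, and identify objects with their scores. Thus the calibration observations $(X_1,Y_1),\dots,(X_k,Y_k)$, $k\ge2$, and the test observation $(X,Y)$ are i.i.d. from an arbitrary distribution $Q$ on $\mathbb R\times\{0,1\}$. Probabilities are over these observations and the predictor's random numbers. The letter $C$ denotes positive universal constants, not always the same.

A random variable $P$ is *perfectly calibrated* if $\mathbb E(Y\mid P)=P$ a.s. A *selector* is a $\{0,1\}$-valued random variable. Set
$$
\pi:=\mathbb P(Y=1),\qquad v:=\pi(1-\pi),\qquad \delta=\delta(Q):=\mathbb P(P_0\ne P_1).
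$$
Let $L(g):=\mathbb E(Y-g(X))^2$, and let $L^*$ be the infimum of $L$ over (weakly) increasing $g:\mathbb R\to[0,1]$. The gain $\gamma:=v-L^*$ measures how informative the scores are.

A *merged prediction* $P$ is any function of $(P_0,P_1)$ lying between $P_0$ and $P_1$; both minimax rules of [1] qualify. Its *regret* is $\mathbb E(Y-P)^2-L^*$.

The constant in our bounds comes from the rescaled Dawson function
$$
F(t):=e^{-t^2/2}\int_0^te^{u^2/2}\,du,\qquad F'(t)=1-tF(t).
$$
It attains its maximum at a single point $\kappa=1.30692\ldots$, where $\kappa F(\kappa)=1$.

For an integer $1\le B\le k^{1/3}$, the RVAP works as follows.

- Fit isotonic regression to the first $h:=\min(\lfloor k/2\rfloor,\lceil B^2\sqrt k\rceil)$ calibration observations, and extend it to an increasing step function $\hat g:\mathbb R\to[0,1]$.
- Draw $\tau$ uniformly from $[0,1)$. The *bin* of $x$ is $b(x):=\lfloor B\hat g(x)+\tau\rfloor\in\{0,\dots,B\}$.
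- For each bin $b$ and label $y$, add $(b,y)$ to the (bin, label) pairs of the remaining calibration observations. This gives a bag (multiset) of size $n:=k-h+1$. The procedure described below assigns a distribution on $[0,1]$ to each element of a bag. Let $\mu_{b,y}$ be the one assigned to $(b,y)$.
- For each $b$, draw and store a pair from a maximal coupling of $\mu_{b,0}$ and $\mu_{b,1}$. Its members differ with probability $\mathrm{TV}(\mu_{b,0},\mu_{b,1})$, the total variation distance.
- For a test object $x$, output the pair stored for $b(x)$.

Note that $h\ge B^3/3$ and $n\ge k/2\ge B^3/2$. The first two propositions recover the guarantees of [1].

**Proposition 1.** *With the selector $S:=Y$, the RVAP's prediction $P_S$ is perfectly calibrated.*

**Proposition 2.** *The RVAP's prediction rule can be found in expected time $O(k\log k)$, or $O(k)$ for sorted scores. It has size $O(B)$ and is evaluated in time $O(\log(B+1))$.*

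The next two go further. Proposition 4, together with the lower bounds of Section 5, is our main result.

**Proposition 3.** *Every merged prediction of the RVAP has regret at most $C/B^2$.*

**Proposition 4.** *For every $Q$ with $v>0$, the RVAP satisfies*
$$
\mathbb P(P_0\ne P_1)\le\frac{\kappa}{2\sqrt{kv}}+\frac{CB^2}{kv}.\tag{1}
$$
*If $\gamma\ge C/B$, then $\mathbb P(P_0\ne P_1)\le CB^2/k$. For every $Q$, $\mathbb E|P_1-P_0|\le C/\sqrt k$.*

### Assigning distributions to a bag

A Venn predictor outputs the average label $q$ in a category, and $q$ moves whenever the test label is flipped. We hide this movement by adding noise to $q$. The following lemma shows how to do so without losing calibration.

**Lemma 1.** *Let $\langle\cdot\rangle$ be a weighted average over finitely many elements $i$ with labels $y_i$, and let $\nu$ be a distribution on $[0,1]$ with mean $q:=\langle y\rangle$. Suppose that numbers $\phi_i$ satisfy $\langle\phi\rangle=0$, $\langle\phi y\rangle=1$, and $1+(p-q)\phi_i\ge0$ for all $p$ in the support of $\nu$. Then*
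$$
K_i(dp):=\bigl(1+(p-q)\phi_i\bigr)\nu(dp)
$$
*are probability measures, and $\langle(y-p)K(dp)\rangle=0$.*

*Proof.* Each $K_i$ has mass 1 because $\nu$ has mean $q$. Also $\langle(y-p)(1+(p-q)\phi)\rangle=(q-p)+(p-q)=0$. ∎

One can always build $\phi$ from non-constant labels, but then $K_i$ depends on $y_i$ directly. It is much better to build $\phi$ from a covariate correlated with the labels. For this purpose we make each category slightly heterogeneous.

**Lemma 2.** *Suppose bin $b$ contains $N_b$ elements, all with position $z_b\in[0,1]$, and the variance of the positions over all elements is at least $\rho^2>0$. Then there are weights $w_{bj}\ge0$ with $\sum_jw_{bj}=1$ such that the following holds. Let category $j$ give weight $w_{bj}$ to each element of bin $b$. Then the positions have variance exactly $\rho^2$ in every category, and the lengths $d_j$ of their ranges satisfy $d_j\ge2\rho$ and $\sum_jd_j\le2$.*

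*Proof.* Lay the bins along a line as segments of lengths $N_b$, in increasing order of $z_b$, breaking ties by $b$. The variance over an initial segment is continuous in its length and starts at 0. Cut off the shortest initial segment with variance $\rho^2$, and repeat for as long as possible. Variance $\rho^2$ requires a range of length at least $2\rho$, and the ranges of the pieces have total length at most 1. So the process stops.

A nonempty remainder has variance below $\rho^2$. Transfer to it the fraction $\lambda$ of all the weights in all the pieces. Its variance is continuous in $\lambda$ and is at least $\rho^2$ at $\lambda=1$. Take the least $\lambda$ at which it equals $\rho^2$. The pieces keep their variances (or disappear), and the range of the enlarged remainder has length at most 1. ∎

Set $\rho:=8/B$. For each bin draw, independently, $\xi_b$ with density $e^{-|t|}/2$ and $U_b$ uniform on $[0,1)$. The same draws are used for all bags.

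Consider a bag $(b_1,y_1),\dots,(b_n,y_n)$. Let $N_b$ be the size of bin $b$ and $u_b$ its average label. A bin is *small* if $N_b<B$, so small bins contain fewer than $B^2$ elements in total. An element of a small bin is assigned the point mass $K_i$ at $u_{b_i}$.

The other bins are *large*; let $N$ be their total size. The position $z_b$ of a large bin is
$$
\frac1B\Bigl\lfloor B\Bigl(u_b+\frac{\xi_b}{N_b}\Bigr)+U_b\Bigr\rfloor,
$$
clipped to $[0,1]$. Put $\eta_b:=|\xi_b|/N_b$ and $\Xi:=\sum_{b\text{ large}}N_b\eta_b^2$. Then
$$
|z_b-u_b|\le1/B+\eta_b,\qquad \mathbb E\,\Xi\le2(B+1)/B\le4.\tag{2}
$$
We regard $z$, $u$, and $\eta$ as functions of the elements. There are two cases.

**Flat case: the variance of $z$ over the $N$ elements is less than $\rho^2$.** These elements form one category, with weights 1. Let $q$ be its average label and $\sigma:=\sqrt{Nq(1-q)}$.

- If $\sigma<\kappa$, let $K_i$ be the point mass at $q$.
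- Otherwise apply Lemma 1 with $\phi_i:=(y_i-q)/(q(1-q))$ and with $\nu$ the law of $q+\sigma Z/N$, where $Z$ has density
$$
f(t):=\tfrac\kappa2e^{(t^2-\kappa^2)/2},\qquad |t|\le\kappa.
$$

The density $f$ integrates to $\kappa F(\kappa)=1$. The support of $\nu$ lies in $[0,1]$ because $\kappa\sigma/N\le q(1-q)$. The factor $1+(p-q)\phi_i$ equals $p/q$ if $y_i=1$ and $(1-p)/(1-q)$ if $y_i=0$, so it is nonnegative.

**Non-flat case.** Form categories by Lemma 2. In category $j$ set
$$
q:=\langle y\rangle,\qquad c:=\langle(z-\langle z\rangle)y\rangle,\qquad M:=\lceil2d_j/\rho^2\rceil.
$$

- If $c<\rho^2/2$, let $K_{ij}$ be the point mass at $q$.
- Otherwise obtain $K_{ij}$ from Lemma 1 with $\phi_i:=(z_{b_i}-\langle z\rangle)/c$ and with $\nu$ the law of $\lfloor Mq+V\rfloor/M$, where $V$ is uniform on $[0,1)$.

The lemma applies because $|p-q|\le1/M$ and $|\phi_i|\le M$. Finally, set $K_i:=\sum_jw_{b_ij}K_{ij}$.

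*Proof of Proposition 1.* The *true bag* is the bag containing the test observation with its actual label. Condition on it and on $\hat g,\tau,\xi,U$. By exchangeability the test observation is a uniformly chosen element $i$, and given $i$, $P_Y$ has law $K_i$. Summing over small bins and categories gives $\sum_i(y_i-p)K_i(dp)=0$. This uses Lemma 1 and the fact that a point mass at the average label satisfies the same identity. Hence $\mathbb E[\chi(P_Y)(Y-P_Y)]=0$ for every bounded measurable $\chi$. ∎

### Computational details of RVAPs

Operations on real numbers, including elementary functions and uniform draws, are counted at unit cost.

*Proof of Proposition 2.* After sorting, $\hat g$ and the counts in the bins are found in time $O(k)$ [16]. There are $2(B+1)$ bags. For each, we sort the positions and carry out the proof of Lemma 2 in one scan, keeping running sums and solving quadratic equations. This produces $O(B)$ nonzero weights, and all bags together take time $O(B^2\log(B+1))=O(k)$.

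Each $\mu_{b,y}$ either has $O(B)$ atoms or has an explicit density bounded by a constant multiple of the uniform density on its support. We couple them in the usual way [15]. Draw $p_0$ from $\mu_{b,0}$, and keep it as $p_1$ with probability $\min(1,d\mu_{b,1}/d\mu_{b,0})$. Otherwise draw $p_1$ from the normalized $(\mu_{b,1}-\mu_{b,0})^+$ by rejection from $\mu_{b,1}$. This second stage is entered with probability $\mathrm{TV}$ and then needs $1/\mathrm{TV}$ draws on average.

The final rule consists of at most $B$ thresholds and $B+1$ pairs, and is evaluated by binary search. ∎

## 3 Accuracy of merged predictions

In this section and the next, $K_i$, $u_b$, and the other quantities refer to the true bag. A prime marks the result of flipping $y_i$ while keeping $\xi$ and $U$. When the test observation is element $i$, the pair $(P_Y,P_{1-Y})$ is a maximal coupling of $K_i$ and $K_i'$.

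The following rate for isotonic regression is standard; we include a proof for completeness. It uses the DKW inequality [17]: the empirical distribution function of $m$ i.i.d. variables is uniformly within $\epsilon$ of the true one, except with probability at most $2e^{-2m\epsilon^2}$.

**Lemma 3.** *We have $\mathbb EL(\hat g)\le L^*+Ch^{-2/3}$ and $\mathbb P(L(\hat g)>L^*+\epsilon)\le Ce^{-h\epsilon^2/C}$.*

*Proof.* Let $A$ range over the upper sets of $\mathbb R$. Put $m(A):=\mathbb P(X\in A)$ and $W_t(A):=\mathbb E[(Y-t)1_A(X)]$. Let $\hat W_t$ be the empirical version of $W_t$, and $G_t:=\hat W_t-W_t$. Upper sets form a chain closed under monotone limits, so $W_t$ has a maximizer $A_t$ for each real $t$. Put $\Delta_t(A):=W_t(A_t)-W_t(A)$.

By the convex minorant representation of isotonic regression [16, Theorem 1.1], $\hat A_t:=\{\hat g>t\}$ maximizes $\hat W_t$. Together with the identity $(y-p)^2=y^2-2\int_0^1(y-t)1_{p>t}\,dt$, this gives
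$$
L(\hat g)-L^*\le2\int_0^1\Delta_t(\hat A_t)\,dt,\qquad \Delta_t(\hat A_t)\le G_t(\hat A_t)-G_t(A_t).
$$
The tail bound follows by applying DKW to each label separately.

Let $m_t:=m(A_t)$. The inequalities $W_{t\pm\epsilon}(A)\le W_{t\pm\epsilon}(A_{t\pm\epsilon})$ imply
$$
m_{t+\epsilon}-\Delta_t(A)/\epsilon\le m(A)\le m_{t-\epsilon}+\Delta_t(A)/\epsilon.
$$
In particular, $m_t$ is decreasing. If $\Delta_t(A)\le2a$, then
$$
|m(A)-m_t|\le\ell_t:=m_{t-\sqrt a}-m_{t+\sqrt a}+2\sqrt a,\qquad\text{and}\quad\int_0^1\ell_t\,dt\le4\sqrt a.
$$
For all such $A$, the sets $A\triangle A_t$ are subintervals of one interval of probability at most $2\ell_t$. The number of observations with a given label in that interval has mean and variance at most $2h\ell_t$. Applying DKW conditionally on these numbers gives $\mathbb E\sup_A(G_t(A)-G_t(A_t))^2\le C\ell_t/h$, with the supremum over such $A$. Therefore
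$$
\int_0^1\mathbb P\bigl(a<\Delta_t(\hat A_t)\le2a\bigr)\,dt\le Ca^{-3/2}/h.
$$
Multiply by $2a$, sum over $a=2^jh^{-2/3}$ for $j\ge0$, and add $h^{-2/3}$. ∎

*Proof of Proposition 3.* We first show that
$$
\mathbb E(P_Y-u_{b(X)})^2+\mathbb E(P_{1-Y}-u_{b(X)})^2\le C/B^2.\tag{3}
$$
Fix the true bag. Since $B\le2n/B^2$, it suffices to bound the expectation of $\sum_i\int(p-u_{b_i})^2(K_i+K_i')(dp)$ by $C(n/B^2+B)$. Small bins contribute at most $B+1$.

For $i$ in a large bin put $D_i(\xi):=\sum_jw_{b_ij}(q_j-u_{b_i})^2$, where $q_j$ is the average label in category $j$. In each category $q_j=\langle u\rangle$, so $\langle(u-q_j)^2\rangle\le\langle(u-\langle z\rangle)^2\rangle$. By (2), in both the flat and non-flat cases,
$$
\sum_iD_i(\xi)\le3n(\rho^2+B^{-2})+3\Xi.
$$
Every distribution used in a category is supported within $\epsilon:=\max(2/B,N^{-1/2})$ of that category's average label, since $1/M\le\rho/4$ and $\kappa\sigma/N\le N^{-1/2}$. Thus $K_i$ contributes at most $2D_i(\xi)+2\epsilon^2$.

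Now flip $y_i$, where $b_i=b$. The effect on the positions, and hence on the categories, is the same as that of keeping $y_i$ and shifting $\xi_b$ by $1-2y_i$. Call the shifted vector $\xi^{(i)}$. The average labels in category $j$ after these two operations differ by at most $1/N_b\le1/B$, because that category has total weight at least $w_{bj}N_b$. So $K_i'$ contributes at most $3D_i(\xi^{(i)})+3B^{-2}+3\epsilon^2$.

A unit shift changes the density of $\xi_b$ by a factor of at most $e$, so $\mathbb ED_i(\xi^{(i)})\le e\,\mathbb ED_i(\xi)$. Summing over $i$, and using (2) and $N\epsilon^2\le4n/B^2+1$, proves (3).

Given $\hat g$ and $\tau$, let $\theta_b:=\mathbb E(Y\mid b(X)=b)$. A merged prediction $P$ depends on $X$ only through its bin, so
$$
\mathbb E(Y-P)^2=\mathbb E(Y-\theta_{b(X)})^2+\mathbb E(P-\theta_{b(X)})^2.
$$
The first term is at most $\mathbb E(Y-b(X)/B)^2\le\mathbb EL(\hat g)+1/(4B^2)$, because rounding by $\tau$ is unbiased. By Lemma 3 this is at most $L^*+C/B^2$. The second term is at most $C/B^2$ by (3) and
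$$
\mathbb E(u_{b(X)}-\theta_{b(X)})^2=\frac1n\,\mathbb E\sum_{b:N_b>0}N_b(u_b-\theta_b)^2\le\frac{B+1}{4n}.\qquad∎
$$

## 4 How often RVAPs are imprecise

By maximal coupling,
$$
\delta=\frac1n\,\mathbb E\sum_i\mathrm{TV}(K_i,K_i').\tag{4}
$$
Call element $i$ *flat* if the true bag is in the flat case, $b_i$ is large, and flipping $y_i$ leaves $z_{b_i}$ unchanged. The flipped bag is then in the flat case too.

**Lemma 4.** *For every true bag, $\mathbb E\sum_{i\text{ not flat}}\mathrm{TV}(K_i,K_i')\le CB^2$.*

*Proof.* Small bins contribute at most $B^2$. Flipping a label in a large bin $b$ changes $z_b$ with probability at most $B/N_b$ over $U_b$. Such changes contribute at most $B(B+1)$.

What remains is the non-flat case with unchanged positions, and hence unchanged categories. Here
$$
\mathrm{TV}(K_i,K_i')\le\sum_jw_{b_ij}\mathrm{TV}(K_{ij},K_{ij}').
$$
Let $n_j$ be the total weight of category $j$. Categories with $\langle\eta^2\rangle>B^{-2}$ have total weight at most $B^2\Xi$. Those with $n_j<4d_j/\rho^2$ have total weight at most $8/\rho^2$. By (2), both kinds contribute $O(B^2)$ in expectation.

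In any other category, (2) and the Cauchy–Schwarz inequality give
$$
c=\langle(z-\langle z\rangle)u\rangle\ge\rho^2-2\rho/B=\tfrac34\rho^2.
$$
Also $|c-c'|\le d_j/n_j\le\rho^2/4$. Hence both $K_{ij}$ and $K_{ij}'$ come from Lemma 1, and
$$
|q-q'|\le\frac1{n_j},\qquad|\phi_i-\phi_i'|\le\frac{d_j|c-c'|}{cc'}\le\frac{M^2}{n_j}.
$$
The distribution $K_{ij}$ lives on two adjacent multiples of $1/M$ and has mean $\tilde q:=q+\omega(q)\phi_i$. Here $\omega(q):=\{Mq\}(1-\{Mq\})/M^2$ is the variance of $\nu$, and braces denote the fractional part. So $K_{ij}$ is the law of $\lfloor M\tilde q+V\rfloor/M$.

The function $\omega$ is $1/M$-Lipschitz and at most $1/(4M^2)$, and $|\phi_i|\le M$. Therefore
$$
\mathrm{TV}(K_{ij},K_{ij}')\le M|\tilde q-\tilde q'|\le3M/n_j.
$$
The category contributes at most $3M\le6d_j/\rho^2+3$. By Lemma 2, these bounds sum to at most $12/\rho^2+3/\rho\le CB^2$. ∎

The density $f$ was chosen to produce the cancellation in the next proof.

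**Lemma 5.** *For a flat element, $\mathrm{TV}(K_i,K_i')\le\kappa/(2\sigma)+C/\sigma^2$.*

*Proof.* We may assume that $\sigma$ exceeds a large universal constant. Let $a$ be the number of 1s among the other $N-1$ elements of the category, and put $\sigma_y^2:=(a+y)(N-a-y)/N$. Then $\sigma\in\{\sigma_0,\sigma_1\}$, $|\sigma_1^2-\sigma_0^2|\le1$, and $\min(a,N-a)\ge\sigma_0^2$.

In the variable $t:=Np-a$, the distributions assigned to $i$ under labels 0 and 1 have densities
$$
f_0(t)=\Bigl(1-\frac t{N-a}\Bigr)\frac1{\sigma_0}f\Bigl(\frac t{\sigma_0}\Bigr),\qquad
f_1(t)=\Bigl(1+\frac{t-1}{a+1}\Bigr)\frac1{\sigma_1}f\Bigl(\frac{t-1}{\sigma_1}\Bigr).
$$
Where both are positive, $t=O(\sigma)$ and
$$
\ln\frac{f_1(t)}{f_0(t)}=\frac ta+\frac t{N-a}-\frac t{\sigma_0^2}+O(\sigma^{-2})=O(\sigma^{-2}),
$$
because $1/a+1/(N-a)=1/\sigma_0^2$. The rest of the support of $f_0$ is the interval $[-\kappa\sigma_0,1-\kappa\sigma_1)$. It has length $1+O(1/\sigma)$, and on it $f_0=(1+O(1/\sigma))\kappa/(2\sigma)$. Hence $\int(f_0-f_1)^+=\kappa/(2\sigma)+O(\sigma^{-2})$. ∎

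*Proof of Proposition 4.* To prove (1) we may assume $B^2\le nv$, since otherwise it is trivial. Let $T$ be the number of 1s in the true bag, and put $R:=|T-n\pi|+B^2$. The function $(a,a')\mapsto aa'/(a+a')$ is 1-Lipschitz in each argument, so
$$
\sigma^2\ge T(n-T)/n-B^2\ge nv-R.
$$
We have $\mathbb ER\le\sqrt{nv}+B^2$ and $\mathbb P(R>nv/2)\le4\mathbb ER^2/(nv)^2\le16B^2/(nv)$. When $R\le nv/2$, we have $1/\sigma\le(nv)^{-1/2}(1+R/(nv))$. Now (4) and Lemmas 4 and 5 give
$$
\delta\le\frac\kappa{2\sqrt{nv}}+\frac{CB^2}{nv}.
$$
Since $n\ge k/2$ and $n^{-1/2}\le k^{-1/2}(1+h/k)\le k^{-1/2}+2B^2/k$, this implies (1).

For the second statement it suffices, by Lemma 4, to show that the flat case has probability at most $CB^2/k$. Let $\hat L$ be the average loss of $\hat g$ on the $n$ observations forming the true bag. The average of $(y_i-u_{b_i})^2$ is at most that of $(y_i-b_i/B)^2$, and so at most $\hat L+2/B$. Hence the variance of $u$ over the bag is at least
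$$
v-|T/n-\pi|-\hat L-2/B.
$$
In the flat case, (2) bounds the same variance above by $B^2/n+3(\rho^2+B^{-2}+\Xi/n)$. So the flat case implies, for a universal $C_1$,
$$
\gamma\le C_1/B+3\Xi/n+|T/n-\pi|+|\hat L-L(\hat g)|+(L(\hat g)-L^*).
$$
If $\gamma\ge(C_1+5)/B$, one of the last four terms exceeds $1/B$. For the first three this has probability $O(B^2/n)$, by the Markov and Chebyshev inequalities. For the fourth it has probability $O(1/k)$, by Lemma 3 and $h/B^2\ge k^{1/3}/3$.

For the last statement, note that $|P_1-P_0|\le3/\sqrt N$ when the test element is flat. Given the bag, this event has probability at most $N/n$, so it contributes at most $3/\sqrt n$ to $\mathbb E|P_1-P_0|$. By the Cauchy–Schwarz inequality, Lemma 4, and (3), its complement contributes at most $\sqrt{(CB^2/n)(C/B^2)}$. ∎

## 5 Optimality

The lower bounds apply to every method, randomized or not, that maps $k$ calibration observations and a test score to a pair $(P_0,P_1)$. The first shows that the constant in (1) is exact for the selector $S=Y$, which is the one used in [1, 2] and here. Let $Q_\theta$ be the distribution with a constant score and $\mathbb P(Y=1)=\theta$.

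**Proposition 5.** *Fix $\pi\in(0,1)$ and let $v:=\pi(1-\pi)$. If $P_Y$ is perfectly calibrated under every $Q_\theta$, then*
$$
\sup_{|\theta-\pi|\le k^{-1/4}}\delta(Q_\theta)\ge\frac\kappa{2\sqrt{kv}}-O(k^{-3/4}),
$$
*where the implied constant depends only on $\pi$.*

The second concerns the other term in (1) and allows arbitrary selectors. Let $\mathcal Q$ be the class of distributions whose regression function is increasing with values in $[1/4,3/4]$.

**Proposition 6.** *Suppose that, under each $Q\in\mathcal Q$, some selector makes $P_S$ perfectly calibrated and a given merged prediction $P$ has regret at most $r$. Then $r\ge k^{-2/3}/512$ and*
$$
\sup_{Q\in\mathcal Q}\delta(Q)\ge\frac1C\Bigl(\frac1{\sqrt k}+\frac1{kr}\Bigr).
$$

Taking $B$ of order $r^{-1/2}$ in Propositions 3 and 4 matches this bound. Thus the minimax probability of imprecision over $\mathcal Q$ is of order $k^{-1/2}+1/(kr)$ throughout the range $Ck^{-2/3}\le r\le1$.

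*Proof of Proposition 5.* Assume $k$ is large. In this proof $n:=k+1$, $\sigma:=\sqrt{nv}$, $\lambda:=k^{-1/4}$, and $T$ is the sum of all $n$ labels.

For bounded measurable $\chi$, the conditional expectation of $\chi(P_Y)(Y-P_Y)$ given $T$ does not depend on $\theta$ and has mean zero for every $\theta$. It therefore vanishes, by completeness of the binomial family. Thus
$$
\mathbb E(Y\mid P_Y,T)=P_Y.\tag{5}
$$
Let $\psi(t):=\kappa F(t)$ for $|t|\le\kappa$ and $\psi(t):=\operatorname{sign}t$ otherwise. Then $|\psi|\le1$, the derivative $\psi'$ is bounded and Lipschitz, and
$$
\psi'(t)+t\psi(t)=\max(\kappa,|t|)\ge\kappa.\tag{6}
$$
Put $Z:=(nP_Y-T)/\sigma$ and $H_y:=\psi\bigl((nP_y-(T-Y))/\sigma\bigr)$. The pair $(H_0,H_1)$ is independent of $Y$, and $H_0=H_1$ whenever $P_0=P_1$. For $|\theta-\pi|\le\lambda$, these facts and (5) give
$$
\begin{aligned}
2\delta(Q_\theta)&\ge\mathbb E(H_1-H_0)
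=\mathbb E\Bigl[\frac Y\theta\,\psi(Z+1/\sigma)-\frac{1-Y}{1-\theta}\,\psi(Z)\Bigr]\\
&=\mathbb E\Bigl[\frac{P_Y}\theta\bigl(\psi(Z+1/\sigma)-\psi(Z)\bigr)\Bigr]+\frac{\mathbb E[(P_Y-\theta)\psi(Z)]}{\theta(1-\theta)}.
\end{aligned}
$$
We use the identity $P_Y-\theta=\sigma Z/n+(T/n-\theta)$ in both terms.

The increment $\psi(Z+1/\sigma)-\psi(Z)$ equals $\psi'(Z)/\sigma+O(1/n)$ and vanishes unless $|Z|\le\kappa+1/\sigma$. Since $\mathbb E|T/n-\theta|\le n^{-1/2}$, the first term is $\mathbb E\psi'(Z)/\sigma+O(1/n)$.

Put $\beta:=v/(\theta(1-\theta))=1+O(\lambda)$ and $\Psi(\theta):=\mathbb E_\theta\psi(Z)$. Differentiating the Bernoulli likelihood shows that the second term equals $\beta\,\mathbb E[Z\psi(Z)]/\sigma+\Psi'(\theta)/n$.

By (6), $\psi'(t)+\beta t\psi(t)\ge\beta\kappa+(1-\beta)\psi'(t)\ge\kappa-O(\lambda)$. Therefore
$$
2\delta(Q_\theta)\ge\frac{\kappa-O(\lambda)}\sigma+\frac{\Psi'(\theta)}n-O(1/n).
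$$
Average over $\theta\in[\pi-\lambda,\pi+\lambda]$. Since $|\Psi|\le1$, the average of $\Psi'$ is at least $-1/\lambda$. All error terms are $O(k^{-3/4})$. ∎

*Proof of Proposition 6.* Take an integer $1\le J\le k^{1/3}$ and put $\epsilon:=\sqrt{J/k}/8\le1/(8J)$. Let $X$ be uniform on $\{1,\dots,J\}$, with
$$
\theta_j:=\mathbb P(Y=1\mid X=j)=\frac14+\frac{2j-1}{4J}\pm\epsilon.
$$
Every choice of signs gives a member of $\mathcal Q$ whose $\theta_j$ are at least $1/(4J)$ apart. The regret is $\mathbb E(P-\theta_X)^2$.

Changing one sign changes the law of the calibration set by a Kullback–Leibler divergence of at most $(k/J)(2\epsilon)^2\cdot16/3=1/3$. By Pinsker's inequality, the total variation distance is below $1/2$. So the two values of $\mathbb E(|P-\theta_j|\mid X=j)$ corresponding to the two signs at $j$ sum to at least $\epsilon$. Averaging over signs, we find a choice for which
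$$
\mathbb E|P-\theta_X|\ge\epsilon/2.\tag{7}
$$
Hence $r\ge\epsilon^2/4$. Taking $J=\lfloor k^{1/3}\rfloor$ gives $r\ge k^{-2/3}/512$.

If $P_0=P_1$, then $P=P_S$. Perfect calibration of $P_S$ therefore implies
$$
\mathbb E[\chi(P)(Y-P)]\le2\delta\qquad\text{whenever }|\chi|\le1.\tag{8}
$$
On the left, $Y$ may be replaced by $\theta_X$. For $J=1$, the choice $\chi(p):=\operatorname{sign}(\theta_1-p)$ and (7) give $\delta\ge1/(32\sqrt k)$.

Put $J^*:=1/(512^2r^2k)$, so that $J^*\le k^{1/3}$. If $J^*<1$, then $1/(kr)<512/\sqrt k$ and we are done. Otherwise take $J:=\lfloor J^*\rfloor$. Let $\chi(p):=\operatorname{sign}(\theta_j-p)$ if $|p-\theta_j|<1/(8J)$ for some $j$, which is then unique, and $\chi(p):=0$ elsewhere. Considering separately whether or not $|P-\theta_X|<1/(8J)$, we get
$$
\chi(P)(\theta_X-P)\ge|P-\theta_X|-16J(P-\theta_X)^2.
$$
By (7) and (8), $2\delta\ge\epsilon/2-16Jr\ge\epsilon/4$. Since $J\ge J^*/2$, this gives $\delta\ge1/(Ckr)$. ∎

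## 6 Comparison with earlier work

### Exact validity

The closest results are Propositions 1 and 2 of [1]. Exact validity has since been extended to general losses and real-valued labels [5, 6, 7]. Those papers produce sets or intervals, and do not bound the probability that the set has more than one element.

Manokhin [8, Theorem 4] proves distribution-free bounds of order $k^{-1/2}$ on the average width and the regret of Venn–Abers predictors. With $B$ of order $k^{1/4}$, RVAPs match these orders for width and Brier regret, and for fixed $v>0$ they reduce the probability of imprecision from 1 to $O(k^{-1/2})$. Proposition 5 is a sharp quantitative counterpart of the impossibility results in [3, 4].

### Approximate validity

By (8), every merged RVAP prediction satisfies $\mathbb E|\mathbb E(Y\mid P)-P|\le2\delta$, so a guarantee survives merging. Calibration error bounds are known for binning [4] and isotonic regression [5, 9], and the trade-off between calibration error and loss is studied in the online setting in [10]. Those bounds do not give exact validity. On the other hand, the bounds in [4, 5] hold conditionally on the calibration set, whereas ours average over it, as does the guarantee of [1].

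### Sources of the techniques

The exchangeability argument in Proposition 1 follows [1], and the use of completeness in (5) follows [2, Theorem 2]. With $\phi$ built from the labels, Lemma 1 is the splitting lemma of Aumann and Maschler [11]. Randomized rounding of forecasts is familiar from [12], and rounding with shared randomness from [13]. The use of Laplace noise to compare neighbouring data sets comes from differential privacy [14]. The lower bounds use Assouad's argument and an averaging step in the spirit of the van Trees inequality; see [18].

To our knowledge, the new ingredients are the categories of prescribed variance, the use of that variance in Lemma 1, and the extremal pair $f,\psi$. The first two are what remove the dependence on $B$ from the leading term of (1). Applying Lemma 5 separately in $B$ equally filled bins would only give a bound of order $\sqrt{B/k}$.

## 7 Conclusion

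Perfect calibration requires an imprecise prediction for only a small fraction of test objects. If the regret is allowed to vanish more slowly than $k^{-1/2}$, the least worst-case fraction is asymptotically $\kappa/(2\sqrt{kv})$. For a smaller attainable regret $r$ it is of order $1/(kr)$. RVAPs attain both bounds at the computational cost of sorting.

RVAPs are randomized, their predictions need not increase with the score, and we have neither optimized the constants $C$ nor run experiments. We do not claim that the bound $O(B^2/k)$ for informative scores is optimal when $B=o(k^{1/4})$. Finding the analogous trade-off for the log loss is a natural next problem.

## References

1. V. Vovk, I. Petej, V. Fedorova. Large-scale probabilistic prediction with and without validity guarantees. arXiv:1511.00213, 2015.
2. V. Vovk, I. Petej. Venn–Abers predictors. *UAI*, 2014.
3. V. Vovk, G. Shafer, I. Nouretdinov. Self-calibrating probability forecasting. *NIPS*, 2003.
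4. C. Gupta, A. Podkopaev, A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.
5. L. van der Laan, A. Alaa. Generalized Venn and Venn-Abers calibration with applications in conformal prediction. arXiv:2502.05676, 2025.
6. I. Petej, V. Vovk. Inductive Venn-Abers and related regressors. arXiv:2605.06646, 2026.
7. G. Gavrilopoulos, J. Ziegel. Uncertainty quantification for expectation-calibrated predictions. arXiv:2608.26703, 2026.
8. V. Manokhin. When does conformal recalibration improve proper scores? arXiv:2612.43267, 2026.
9. R. Rossellini, R. F. Barber, Z. Ren, J. A. Soloff. An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301, 2026.
10. L. Hu, K. Tian, C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
11. R. J. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
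12. S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.
13. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
14. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
15. H. Thorisson. *Coupling, Stationarity, and Regeneration*. Springer, 2000.
16. R. E. Barlow, D. J. Bartholomew, J. M. Bremner, H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.
17. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18:1269–1283, 1990.
18. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
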